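# A SHORT PROOF OF BIC CONSISTENCY FOR PIECEWISE POLYNOMIAL GAUSSIAN HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression with a positive design density on a compact interval, where the mean and the log-variance are piecewise polynomials with coefficients in a fixed bounded range. Ledwina and Mielniczuk (2010) proved that, within a fixed finite list of such models, the Bayes Information Criterion prefers a correct model to every larger correct model and to every incorrect one, with probability tending to one. We give a short, self-contained proof which obtains both assertions from one likelihood inequality. Its tools are the exponential series, the variance of a sum of independent variables and Markov's inequality. Their results on the variance estimator and on misspecified lists follow from the same computation.

2020 *Mathematics Subject Classification*: 62F12, 62J99.

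*Key words and phrases*: Bayes Information Criterion, consistency, heteroscedastic regression, likelihood ratio, majorant series, model selection.

## I. Introduction

In the regression model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

let $X$ have a positive density on $[a,b]$ and let $\epsilon$ be standard normal and independent of $X$. Ledwina and Mielniczuk (2010) describe $m$ and $\log\sigma^2$ by piecewise polynomials with bounded coefficients. They choose the two partitions from a fixed finite list by the Bayes Information Criterion (BIC) of Schwarz (1978). Their main result, Theorem 1, shows that this choice is consistent when the list contains a correct model.

The original proof has two parts. A larger correct model is handled through root-$n$ consistency of the maximum likelihood (ML) estimator and a quadratic expansion of the likelihood ratio, both quoted from Sen and Singer (1993). This requires checking identifiability, domination of first and second derivatives, positive definiteness of the information matrix and a continuity property of the Hessian. An incorrect model is handled through the uniform law of large numbers of Jennrich (1969).

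General consistency theorems for BIC offer another route, once their regularity conditions have been checked. Those of Nishii (1988) and Sin and White (1996) rest on asymptotic expansions of the likelihood. Baudry (2015) uses concentration inequalities for empirical processes, and Nguyen (2024) uses limit theorems from stochastic programming. For other families of models, Nguyen and Hirose (2026) and Mendes (2026) work with localization of empirical processes and with bracketing entropy, respectively.

The proof below needs none of this theory. We show directly that the log-likelihood at any parameter $\theta$ of a competing model exceeds the true log-likelihood by at most

$$T_n-cn\,r(\theta)^2 .$$

Here $c>0$, $r(\theta)$ is an $L^2$ distance from the true model, and $T_n\ge0$ does not depend on $\theta$ and has bounded expectation. The bound holds for every $n$, on the whole parameter set, and whether or not the competitor is correct. One application of Markov's inequality then proves the theorem. No estimator is analysed, no information matrix appears and no limit theorem is invoked. Parameters on the boundary need no separate treatment.

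Two ideas are borrowed. Setting a quadratic mean against a linear fluctuation is standard in M-estimation; see van der Vaart (1998, Sec. 5.8) and, for a recent application to Gaussian BIC, Nguyen and Hirose (2026). Bounding an analytic empirical process through its Taylor coefficients is a device of Watanabe (2009, Ch. 5), whose work is the closest to ours in method. He combines it with resolution of singularities to study general analytic models. Our contribution is the observation that in model (1), with suitable coordinates, both steps become a few explicit lines which hold globally and settle both cases together. No result of these works is assumed.

Sec. II describes the models and states the results. The complete proof of the main theorem is in Sec. III.A. Secs. III.B and III.C derive the companion results.

## II. Statistical framework and results

**A. The models $\mathcal P_{kl}$.** Fix positive integers $s,t,K,L$, a number $B>0$ and a density $f>0$ on $[a,b]$. For $1\le k\le K$ and $1\le l\le L$ put

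$$\Theta_{kl}=[-B,B]^{sk+tl}.$$

The first $sk$ coordinates of $\theta\in\Theta_{kl}$ are the Legendre coefficients of a function $m_\theta$ which is a polynomial of degree less than $s$ on each of $k$ equal subintervals of $[a,b]$. The other $tl$ coordinates describe $\log\sigma_\theta^2$ in the same way, with degree less than $t$ and $l$ subintervals. For definiteness, each subinterval contains its left endpoint and the last one also contains $b$. The pair $(k,l)$ to which $\theta$ refers will always be specified.

With $g$ the standard normal density, the model $\mathcal P_{kl}$ consists of the laws $P_\theta$, $\theta\in\Theta_{kl}$, with densities

$$p_\theta(x,y)=\frac{f(x)}{\sigma_\theta(x)}\,g\Big(\frac{y-m_\theta(x)}{\sigma_\theta(x)}\Big).$$

These are the models of Ledwina and Mielniczuk (2010). We only omit the zeros with which they pad $\theta$ to a common length.

**B. The selection criterion.** Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\sim P$, and let $E$ denote expectation under $P$. Put

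$$\mathcal L_n^{kl}(\theta)=\sum_{i=1}^n\log p_\theta(X_i,Y_i),\qquad 
\mathcal S_{kl}=\sup_{\theta\in\Theta_{kl}}\mathcal L_n^{kl}(\theta)-\omega_{kl}\log n,$$

where $\omega_{kl}=(sk+tl)/2$. The selected pair $(\hat k,\hat l)$ maximizes $\mathcal S_{kl}$, and $\hat\sigma^2$ is the variance function given by an ML estimator in $\mathcal P_{\hat k\hat l}$. Ties may be broken in any measurable way.

**C. Main asymptotic results.** The following is Theorem 1 of Ledwina and Mielniczuk (2010), with error bounds added. In their notation, $\mathcal S_0=\mathcal S_{k^0l^0}$ and $\mathcal S_1=\mathcal S_{kl}$.

THEOREM 1. *In the above setting, let $P=P_{\theta^0}$ with $\theta^0\in\Theta_{k^0l^0}$. Suppose that $(k,l)$ satisfies one of the conditions*

(i) *$P\in\mathcal P_{kl}$ and $sk+tl>sk^0+tl^0$;*

(ii) *$P\notin\mathcal P_{kl}$.*

*Then*

$$\lim_{n\to\infty}P(\mathcal S_{k^0l^0}>\mathcal S_{kl})=1 .$$

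*The complementary probability is $O(1/\log n)$ under* (i) *and $O(1/n)$ under* (ii).

Suppose that $P$ belongs to a model on the list, and write $m_0$ and $\sigma_0^2$ for its regression and variance functions. Then $P\in\mathcal P_{kl}$ exactly when $m_0$ can be represented with $k$ subintervals and $\log\sigma_0^2$ with $l$ subintervals, all coefficients lying in $[-B,B]$. Let $k^\diamond$ and $l^\diamond$ be the least such $k$ and $l$. The next statement contains Corollaries 1 and 2 of the same paper.

COROLLARY 1. *If $P$ belongs to a model on the list, then*

$$P\big((\hat k,\hat l)\ne(k^\diamond,l^\diamond)\big)=O(1/\log n),\qquad 
E\sup_{x\in[a,b]}[\hat\sigma^2(x)-\sigma_0^2(x)]^2=O(1/\log n).$$

We also recover their Theorem 2, in which $P$ may lie outside the list. Let $D$ be the Kullback–Leibler divergence and put $D_{kl}=\inf_{\theta\in\Theta_{kl}}D(P\|P_\theta)$.

THEOREM 2. *Let $P$ have a Lebesgue density on $[a,b]\times\mathbb R$ whose first marginal is $f>0$. If $D_{k^*l^*}<D_{kl}$ for all $(k,l)\neq(k^*,l^*)$, then $P((\hat k,\hat l)=(k^*,l^*))\to1$.*

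## III. Proofs of the main results

**A. Proof of Theorem 1.** Let $p_0$ be the density of $P$ and put $\mathcal L_n^0=\sum_{i}\log p_0(X_i,Y_i)$. The variable $\epsilon=(Y-m_0(X))/\sigma_0(X)$ is standard normal and independent of $X$. For $\theta\in\Theta_{kl}$ define

$$u_\theta=\log(\sigma_\theta^2/\sigma_0^2),\qquad v_\theta=(m_\theta-m_0)/\sigma_0 .$$

With $u=u_\theta(X)$ and $v=v_\theta(X)$ we have

$$\ell_\theta(X,Y):=2\log\frac{p_0(X,Y)}{p_\theta(X,Y)}=u+e^{-u}(\epsilon-v)^2-\epsilon^2 . \tag{2}$$

The map $\theta\mapsto(u_\theta,v_\theta)$ is affine, so its values span a finite-dimensional space of pairs of bounded, piecewise continuous functions. As $f>0$, the quadratic form $E(u^2+v^2)$ is positive definite on this space. Take an orthonormal basis $(\varphi_j,\psi_j)$, $j=1,\dots,d$, and write

$$(u_\theta,v_\theta)=\sum_{j=1}^d z_j(\varphi_j,\psi_j),\qquad r(\theta)^2:=\sum_{j=1}^d z_j^2=E(u^2+v^2). \tag{3}$$

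The $z_j$ are affine functions of $\theta$, and $\Theta_{kl}$ is compact. Hence one constant $M>0$ bounds all $|z_j|$, $|\varphi_j|$, $|\psi_j|$ and $|u_\theta|$.

*The mean is at least quadratic in $r$.* For $|u|\le M$, Taylor's formula gives $e^{-u}-1+u\ge e^{-M}u^2/2$. Integrating out $\epsilon$ in (2), we get

$$E\ell_\theta=E\big[e^{-u}-1+u+e^{-u}v^2\big]\ge 4c\,r(\theta)^2,\qquad c=e^{-M}/8 . \tag{4}$$

*The fluctuation is at most linear in $r$.* Insert (3) into (2) and expand the exponential:

$$\ell_\theta(X,Y)=\sum_{\alpha\ne0}z^\alpha\,\xi_\alpha(X,Y). \tag{5}$$

Here $\alpha$ runs over multi-indices, $z^\alpha=z_1^{\alpha_1}\cdots z_d^{\alpha_d}$, and $\xi_\alpha$ does not depend on $\theta$. There is no constant term because the right side of (2) vanishes at $u=v=0$.

To bound $\xi_\alpha$, replace each $\varphi_j(X)$ and $\psi_j(X)$ in $u+e^{-u}(\epsilon-v)^2$ by $M$, replace $\epsilon$ by $|\epsilon|$, and turn the minus signs into plus signs. This can only increase the absolute values of the coefficients. The result is $\tau+e^\tau(|\epsilon|+\tau)^2$, where $\tau=M(z_1+\dots+z_d)$. Therefore

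$$|\xi_\alpha|\le(1+\epsilon^2)A_\alpha,\qquad\text{where}\quad \sum_\alpha A_\alpha z^\alpha=\tau+e^\tau(1+\tau)^2 . \tag{6}$$

The last series has nonnegative coefficients and converges for every $z$. Taking $z=(M,\dots,M)$ and writing $|\alpha|=\sum_j\alpha_j$, we see that

$$A:=\sum_{\alpha\neq0}M^{|\alpha|-1}A_\alpha<\infty .$$

In particular, (5) converges absolutely and may be integrated term by term. Put

$$G_{n\alpha}=\sum_{i=1}^n\big[\xi_\alpha(X_i,Y_i)-E\xi_\alpha\big],\qquad W_n=\sum_{\alpha\ne0}M^{|\alpha|-1}|G_{n\alpha}| .$$

Since $|z^\alpha|\le r(\theta)M^{|\alpha|-1}$ for $\alpha\neq0$, we have, simultaneously for all $\theta\in\Theta_{kl}$,

$$\Big|\sum_{i=1}^n\ell_\theta(X_i,Y_i)-nE\ell_\theta\Big|=\Big|\sum_{\alpha\ne0}z^\alpha G_{n\alpha}\Big|\le r(\theta)\,W_n . \tag{7}$$

Independence, (6) and $E(1+\epsilon^2)^2=6$ give $EG_{n\alpha}^2\le nE\xi_\alpha^2\le6nA_\alpha^2$. By the triangle inequality in $L^2$, it follows that $EW_n^2\le6nA^2$.

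*Conclusion.* Combine (4) with (7) and complete the square. For all $\theta\in\Theta_{kl}$,

$$\mathcal L_n^{kl}(\theta)-\mathcal L_n^0\le\tfrac12r(\theta)W_n-2cn\,r(\theta)^2\le T_n-cn\,r(\theta)^2, \tag{8}$$

where $T_n=W_n^2/(16cn)$ satisfies $ET_n\le C:=3A^2/(8c)$.

Let $\rho=\min_{\theta\in\Theta_{kl}}r(\theta)$. Since $\theta^0\in\Theta_{k^0l^0}$, we have $\mathcal S_{k^0l^0}\ge\mathcal L_n^0-\omega_{k^0l^0}\log n$. Thus (8) yields

$$\mathcal S_{kl}-\mathcal S_{k^0l^0}\le T_n-\gamma_n,\qquad \gamma_n:=c\rho^2n+(\omega_{kl}-\omega_{k^0l^0})\log n .$$

Whenever $\gamma_n>0$, Markov's inequality gives

$$P(\mathcal S_{k^0l^0}\le\mathcal S_{kl})\le C/\gamma_n .$$

Under (i), $\gamma_n\ge\frac12\log n$. Under (ii), $\rho>0$, because the minimum is attained and $r(\theta)=0$ would give $u_\theta=v_\theta=0$, that is, $P_\theta=P$. Then $\gamma_n\sim c\rho^2n$. ∎

REMARK 1. The penalty enters only through $\gamma_n$. The limit in Theorem 1 therefore persists when $\log n$ is replaced by any sequence which tends to infinity and is $o(n)$, as Ledwina and Mielniczuk also observed.

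**B. Proof of Corollary 1.** Take $(k^0,l^0)=(k^\diamond,l^\diamond)$. Each of the finitely many other pairs satisfies (i) or (ii), so Theorem 1 gives the first assertion.

The derivation of (8) used neither (i) nor (ii), so it applies to $(k,l)=(k^\diamond,l^\diamond)$. At an ML estimator $\hat\theta$ in this model the left side of (8) is nonnegative, whence $r(\hat\theta)^2\le T_n/(cn)$. Moreover, by (3),

$$|\sigma_\theta^2-\sigma_0^2|=\sigma_0^2\,|e^{u_\theta}-1|\le\sigma_0^2\,e^MM\sqrt d\;r(\theta).$$

Hence the event $\{(\hat k,\hat l)=(k^\diamond,l^\diamond)\}$ contributes $O(1/n)$ to the expectation in the second assertion. Its complement contributes $O(1/\log n)$, since the variance functions on the list are uniformly bounded. ∎

**C. Proof of Theorem 2.** We may assume that the list has more than one model. Then $D(P\|P_\theta)<\infty$ for some $\theta\in\Theta_{k^*l^*}$. As $m_\theta$ and $\sigma_\theta$ are bounded, $\int e^{\delta y^2}dP_\theta<\infty$ for some $\delta>0$. Apply the inequality $wq\le w\log w+e^q$, valid for $w\ge0$ and real $q$, with $w=dP/dP_\theta$ and $q=\delta y^2$. Integration with respect to $P_\theta$ gives

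$$\delta\,EY^2\le D(P\|P_\theta)+\int e^{\delta y^2}dP_\theta<\infty .$$

Now fix any $(k,l)$ and repeat the definitions of Sec. III.A with $m_0=0$ and $\sigma_0=1$. Thus $\epsilon=Y$, and $p_0(x,y)=f(x)g(y)$ is the density of a reference law $Q$. Relations (2), (3), (5) and (6) do not involve the distribution of $\epsilon$, and (7) needs only $E\epsilon^2<\infty$. Every $\ell_\theta$ is $P$-integrable, so $D(P\|Q)<\infty$ and

$$\tfrac12E\ell_\theta=D(P\|P_\theta)-D(P\|Q).$$

For each $\alpha$, the ordinary law of large numbers in $L^1$ gives $E|G_{n\alpha}|/n\to0$, while (6) gives $E|G_{n\alpha}|/n\le2A_\alpha(1+EY^2)$. As $A<\infty$, dominated convergence for series shows that $EW_n/n\to0$. Since $r$ is bounded, (7) implies

$$n^{-1}(\mathcal S_{kl}-\mathcal L_n^0)\to D(P\|Q)-D_{kl}\quad\text{in probability}.$$

The term $\mathcal L_n^0$ is common to all models, and among these finitely many limits the one for $(k^*,l^*)$ is strictly the largest. ∎
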